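# Primal-Dual Algorithms with Convex Combination and Truncation for Nonsmooth Convex-Concave Saddle Point Problems with a Nonlinear Coupling Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu and Chang proved convergence and an $\mathcal O(1/N)$ ergodic rate for a primal-dual algorithm with coupling term $\langle g(x),y\rangle$, using Lipschitz continuous gradients on a region containing all iterates. We show that this rate needs no differentiability: a bound on the data at a single solution suffices. We first give a proximal algorithm that uses no problem constants. It converges pointwise, with ergodic rate $\mathcal O(1/N)$, whenever the data have a first-order expansion with quadratic error at one solution. We then allow a kink at that solution along an unknown subspace of dimension $\kappa$. An entropic variant reaches accuracy $\varepsilon$ in $\mathcal O(1/\varepsilon+\kappa\log(1/\varepsilon))$ oracle calls, independently of the ambient dimensions. A lower bound for deterministic methods matches this estimate in every parameter, up to an absolute factor and an additive logarithm of the initial gap.

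**MSC Code:** 49M29, 65K10, 65Y20, 90C25

## 1. Introduction

This paper is concerned with the saddle point problem

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\Psi(x,y)-H^*(y),\qquad \Psi(x,y):=h(x)+\langle g(x),y\rangle. \tag{1}
$$

The convex functions $f$ and $H$ are known explicitly, and $H^*$ is the conjugate of $H$. The functions $h$ and $g$ are accessible only through values and subgradients. Taking $H^*$ to be the indicator of $\mathbb R^m_+$ gives convex programs with constraints $g(x)\le0$. The indicator of the simplex gives finite minimax problems.

### 1.1. Notation

Norms are Euclidean for vectors and spectral for matrices. We write $P_V$ for the orthogonal projector onto $V$, and

$$\operatorname{Prox}_{s\phi}(u)=\operatorname*{argmin}_v\{\phi(v)+\|v-u\|^2/(2s)\}.$$

Put $\mathcal D=\operatorname{dom}f\times\operatorname{dom}H^*$, $z=(x,y)$ and $\|z\|_\beta^2=\|x\|^2+\|y\|^2/\beta$. For a positive semidefinite matrix $A$ with eigenvalues $\lambda_i$, let

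$$\operatorname{ld}(A):=\sum_i\log\max\{1,\lambda_i\}.$$

### 1.2. Related algorithms

For bilinear coupling, the methods of Chambolle and Pock [2] and Condat [3] are standard. Hamedani and Aybat [4] obtained the rate $\mathcal O(1/N)$ for smooth nonlinear coupling. Our starting point is the algorithm PDAce of Li, Liu and Chang [1]:

$$
\begin{cases}
x^{k+1}=\operatorname{Prox}_{\tau f}\big(\bar x^k-\tau(\nabla h(x^k)+J_g(\bar x^k)^\top y^k)\big),\\
\bar x^{k+1}=\alpha\bar x^k+(1-\alpha)x^{k+1},\\
y^{k+1}=\operatorname{Prox}_{\sigma H^*}\big(y^k+\sigma[g(\bar x^{k+1})-\alpha(g(\bar x^k)-g(x^{k+1}))]\big).
\end{cases} \tag{2}
$$

Theorems 1 and 2 of [1] give pointwise convergence and an $\mathcal O(1/N)$ ergodic rate when $\nabla h$ is Lipschitz and the Jacobian $J_g$ is locally Lipschitz. The stepsize depends on Lipschitz constants over a ball around an unknown solution, large enough to contain all iterates.

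Linesearch [4, 5, 6] and the adaptive rule of Chang, Deng and Yang [7] remove the need to know such constants, but their analyses still use smoothness along the trajectory. Under global smoothness or Hölder assumptions, acceleration improves the dependence on curvature [8, 9].

For black-box nonsmooth data, the classical dimension-free rate is $\mathcal O(1/\sqrt N)$ [10]. Cutting-plane methods are faster, at a cost that depends on the dimension [10, 11, 12]. Lin and Zhang [13] obtain fast rates from an unknown but global piecewise-smooth structure.

Bounds based on growth at the solution are known for minimization [14, 15]. The closest result is that of Goujaud, Taylor and Dieuleveut [16]. They show that $1/N$ is the optimal rate for unconstrained minimization under a global quadratic upper bound around the minimizers. With a kink at the minimizer, their guarantee is $\mathcal O(1/\sqrt N)$.

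### 1.3. Motivations and Contributions

Three limitations motivate this work.

1. The analyses in [1, 4–7] do not apply if $h$ or $g$ has a kink near the trajectory.
2. Even for smooth data, their constants are measured far from the solution. For the exponential coupling tested in [1], these constants grow exponentially with the initial distance.
3. Solutions of nonsmooth problems often lie on a kink, where quadratic upper bounds fail.

Our contributions are as follows.

1. Theorems 1 and 2 give both conclusions of [1, Theorems 1 and 2] under a condition at one point. The algorithm uses no problem constants. The rate involves the regularity of $h$ and $g$ only on a ball around $x^*$, of any chosen radius on which the condition holds.

2. Theorem 3, our main result, also removes differentiability at $x^*$ and allows arbitrary stepsizes. Suppose that within distance $\rho$ of $x^*$ the data have curvature $L$, coupling norm $M$, and a kink of slope $\mu$ in $\kappa$ unknown directions, in the sense of condition (P) below. Let $R_x,R_y$ bound the initial distances, and put

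$$
N_\varepsilon:=1+\frac{LR_x^2+MR_xR_y}{\varepsilon}+\frac{R_x^2}{\rho^2}+\kappa\log\Big(1+\frac{\mu^2R_x^2}{\kappa\varepsilon^2}\Big), \tag{3}
$$

   where the last term is zero if $\kappa=0$. Theorem 4 reaches accuracy $\varepsilon$ in $\mathcal O(N_\varepsilon+\log(1+\Gamma/\varepsilon))$ oracle calls, where $\Gamma$ is an initial gap. The cost of the kink is additive: it does not multiply the $1/\varepsilon$ term.

3. Theorem 5 shows that every term of (3) is necessary.

To our knowledge, these are the first dimension-free $\mathcal O(1/N)$ guarantees for (1) that assume regularity of the black-box data at one point only.

Several ingredients are borrowed. Predicting with past subgradients goes back to Popov [17], and Lemma 2 is a two-stepsize form of the mirror-prox inequality [18]. Steps of restricted length appear in [14, 19], and separate trial and accepted multipliers appear in [7]. Lemma 1 adapts an interpolation inequality of [16]. Gaussian exponential weights and their log-determinant bounds come from online learning [20, 21], as do correction terms in optimistic updates [22].

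### 1.4. Organization

Section 2 contains the assumptions and three elementary lemmas. Sections 3 and 4 analyze the proximal and entropic algorithms. Section 5 proves the lower bound, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Fundamental assumptions

The following assumptions hold throughout.

**Assumption 1.** The set $\Omega\subset\mathcal D$ of saddle points of (1) is nonempty. The saddle value is denoted by $\mathcal L^*$.

**Assumption 2.** The functions $f$ and $H$ are proper, closed and convex. The maps $h:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuous, and $\Psi(\cdot,y)$ is convex for each $y\in\operatorname{dom}H^*$.

**Assumption 3.** In one *oracle call*, a method submits $x$ and receives $h(x)$ and $g(x)$. It then submits $y\in\operatorname{dom}H^*$ and receives an arbitrary $p\in\partial_x\Psi(x,y)$.

Given $z^*=(x^*,y^*)\in\Omega$, $a\in\mathbb R^n$ and $K\in\mathbb R^{m\times n}$, define

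$$
\mathcal R(d,y):=\Psi(x^*+d,y)-\Psi(x^*,y)-\langle a+K^\top y,d\rangle. \tag{4}
$$

We use two regularity conditions, each imposed at a single $z^*\in\Omega$.

**Condition (P₀).** There are $a$, $K$, $\rho>0$ and $L_h,L_g\ge0$ such that, for $\|d\|\le\rho$,

$$
h(x^*+d)-h(x^*)-\langle a,d\rangle\le\tfrac{L_h}{2}\|d\|^2,\qquad
\|g(x^*+d)-g(x^*)-Kd\|\le\tfrac{L_g}{2}\|d\|^2.
$$

**Condition (P) on a set $\mathcal Y\subset\operatorname{dom}H^*$.** There are $a$, $K$ and a subspace $V$, with $\|K\|\le M$ and $\dim V\le\kappa$, such that

$$
\mathcal R(d,y)\le\tfrac L2\|d\|^2+\mu\|P_Vd\|\qquad\text{for }\|d\|\le\rho,\ y\in\mathcal Y.
$$

The hypotheses of [1] imply (P₀), with $a=\nabla h(x^*)$ and $K=J_g(x^*)$. In turn, (P₀) implies (P) with $\kappa=0$ on every bounded $\mathcal Y$.

Condition (P) also holds on bounded $\mathcal Y\subset\mathbb R^m_+$ when $h$ and the components of $g$ are finite maxima of convex functions with locally Lipschitz gradients. Choose one active piece of each function at $x^*$ to define $a$ and $K$. Let $V$ be spanned by the differences of active gradients within each function. Inactive pieces affect only $\rho$.

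### 2.2. Some fundamental lemmas

The first lemma shows that a subgradient can deviate from $a+K^\top y$ only if its linearization has slack at $x^*$.

**Lemma 1.** *Let $y\in\operatorname{dom}H^*$, $p\in\partial_x\Psi(x,y)$, and $S=\Psi(x^*,y)-\Psi(x,y)-\langle p,x^*-x\rangle$. Then, for every $d$,*

$$\langle p-a-K^\top y,d\rangle\le S+\mathcal R(d,y).$$

*Proof.* The subgradient inequality at $x^*+d$ reads $\Psi(x^*+d,y)\ge\Psi(x^*,y)-S+\langle p,d\rangle$. ∎

Let $(\mathcal U,\mathsf d)$ be a metric space, and let $\mathsf D:\mathcal U^2\to\mathbb R$ satisfy $\mathsf D\ge\mathsf d^2$. For $F:\mathcal U\to\mathbb R$, call $u$ an *$(s,F)$-step from $\bar u$* if

$$
s\big(F(u)-F(v)\big)\le\mathsf D(v,\bar u)-\mathsf D(v,u)-\mathsf D(u,\bar u)\qquad\text{for all }v\in\mathcal U. \tag{5}
$$

For the squared Euclidean distance, $\operatorname{Prox}_{s\phi}(\bar u)$ is an $(s,2\phi)$-step on $\operatorname{dom}\phi$.

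**Lemma 2.** *Let $u$ be an $(s,F_0)$-step and $u^+$ a $(t,F_1)$-step, both from $\bar u$, with $0<t\le s$. Put*

$$\Delta=(1-t/s)\,\mathsf D(u^+,\bar u)+(t/s)\big(\mathsf D(u,\bar u)+\mathsf D(u^+,u)\big).$$

*Then, for all $v\in\mathcal U$,*

$$t\big(F_0(u)-F_0(u^+)+F_1(u^+)-F_1(v)\big)\le\mathsf D(v,\bar u)-\mathsf D(v,u^+)-\Delta.$$

*Moreover, $\Delta\ge\frac12\mathsf d(u^+,\bar u)^2$, and $\Delta\ge\mathsf d(u,\bar u)^2$ if $t=s$.*

*Proof.* Apply (5) to $u$ with $v=u^+$, multiply by $t/s$, and add (5) for $u^+$. The lower bounds follow from $\mathsf D\ge\mathsf d^2$ and the triangle inequality. ∎

**Lemma 3.** *Let $\mathcal Y\subset\operatorname{dom}H^*$ be convex, let $x\in\operatorname{dom}f$, and let $v$ maximize $\mathcal L(x,\cdot)-\|\cdot-\bar y\|^2/(2s)$ over $\mathcal Y$. If $\theta\in(0,1]$ and $\bar y^+=(1-\theta)\bar y+\theta v$, then for $y\in\mathcal Y$,*

$$2\theta s\big(\mathcal L(x,y)-\mathcal L(x,v)\big)\le\|\bar y-y\|^2-\|\bar y^+-y\|^2-\theta\|v-\bar y\|^2.$$

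*Proof.* For $\theta=1$ this is the Euclidean inequality (5). Multiply it by $\theta$ and use $\|\bar y^+-y\|^2\le(1-\theta)\|\bar y-y\|^2+\theta\|v-y\|^2$. ∎

### 2.3. The restricted primal-dual merit function

As in [1], for a bounded set $\mathcal S\subset\mathcal D$ meeting $\Omega$, we measure accuracy by

$$
G_{\mathcal S}(X,Y):=\sup_{(x,y)\in\mathcal S}\{\mathcal L(X,y)-\mathcal L(x,Y)\}.
$$

For iterates $(x^k,y^k)$ with subgradients $p^k$, write

$$
Q_k(z):=\mathcal L(x^k,y)-\mathcal L(x,y^k),\qquad
S_k(x):=\Psi(x,y^k)-\Psi(x^k,y^k)-\langle p^k,x-x^k\rangle.
$$

Then $S_k\ge0$ everywhere and $Q_k\ge0$ on $\Omega$.

## 3. The proposed algorithm and convergence analysis

### 3.1. Algorithm framework

For $u\in\operatorname{dom}f$, let $u(s)=\operatorname{Prox}_{sf}(u-sq)$. The *truncated step* $\mathcal T_r(u,q,t)$ returns $(u(s),s)$, where $s$ is the largest element of $\{t,t/2,t/4,\dots\}$ with $\|u(s)-u\|\le r$. It exists because $u(s)\to u$ as $s\downarrow0$, and it uses no oracle call.

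**Algorithm 1. Primal-Dual Algorithm with Convex Combination and Truncation (PDAct)**

**Initialization.** Choose any $\beta,\tau_0,D>0$ and $z^0\in\mathcal D$. Set $\tau=\tau_0$ and $r=D$.

**Start of a stage.** Set $\bar z^1=(\bar x^1,\bar y^1)=z^0$, $q^1=0$ and $E_0=T_0=0$.

**Main iteration.** For $k=1,2,\dots$:

- *Step 1.* Compute
$$(x^k,s_k)=\mathcal T_r(\bar x^k,q^k,\tau),\qquad y^k=\operatorname{Prox}_{\beta\tau H^*}\big(\bar y^k+\beta\tau g(x^k)\big),\qquad p^k\in\partial_x\Psi(x^k,y^k).$$

- *Step 2.* Compute $(\bar x^{k+1},t_k)=\mathcal T_r(\bar x^k,p^k,s_k)$. With $\theta_k=t_k/\tau$, set
$$(\bar y^{k+1},q^{k+1})=(1-\theta_k)(\bar y^k,q^k)+\theta_k(y^k,p^k).$$

- *Step 3.* With $b_k=\|x^k-\bar x^{k+1}\|$ and $c_k=\|y^k-\bar y^k\|/\sqrt\beta$, compute
$$\Delta_k=\Big(1-\frac{t_k}{s_k}\Big)\|\bar x^{k+1}-\bar x^k\|^2+\frac{t_k}{s_k}\big(\|x^k-\bar x^k\|^2+b_k^2\big)+\theta_kc_k^2,$$
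$$\zeta_k=2t_k|\langle p^k-q^k,x^k-\bar x^{k+1}\rangle|,\qquad E_k=E_{k-1}+\zeta_k-\tfrac12\Delta_k,\qquad T_k=T_{k-1}+t_k.$$
If $E_k\le D^2$, *accept* the iteration. Otherwise replace $(\tau,r)$ by $(\tau/4,r/2)$ and start a new stage.

**Output.** After $N$ iterations in total, select the accepted iteration with the largest $T_k$ over all stages. Using the iterates of its stage, return $(X_N,Y_N)=T_k^{-1}\sum_{i=1}^kt_i(x^i,y^i)$.

**Remark 1.** Each iteration makes one oracle call. The convex combination in Step 2 lets $p^k$ enter the predictor $q^{k+1}$ only in proportion to the step actually taken. This keeps large subgradients far from $x^*$ out of the final bound.

### 3.2. Basic properties and related lemmas of PDAct

**Lemma 4.** *Within any stage, for all $z\in\mathcal D$,*

$$
2t_k\big(Q_k(z)+S_k(x)\big)+\|\bar z^{k+1}-z\|_\beta^2\le\|\bar z^k-z\|_\beta^2-\Delta_k+\zeta_k. \tag{6}
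$$

*If $t_k<\tau$, then $\Delta_k\ge r^2/8$.*

*Proof.* Apply Lemma 2 with $F_0=2(f+\langle q^k,\cdot\rangle)$, $F_1=2(f+\langle p^k,\cdot\rangle)$ and $v=x$. Its left side equals

$$2t_k\big(\mathcal L(x^k,y^k)-\mathcal L(x,y^k)+S_k(x)-\langle p^k-q^k,x^k-\bar x^{k+1}\rangle\big).$$

Adding Lemma 3, with $s=\beta\tau$ and divided by $\beta$, gives (6).

For the second claim, let $d_1=u-u(s)$ and $d_2=u-u(2s)$. Monotonicity of $\partial f$ gives $\langle2d_1-d_2,d_2-d_1\rangle\ge0$. Hence $2\|d_1\|^2+\|d_2\|^2\le3\|d_1\|\|d_2\|$, so $\|d_2\|\le2\|d_1\|$. A step that was halved at least once therefore has length greater than $r/2$. Now use the two lower bounds of Lemma 2, according as $t_k<s_k$ or $t_k=s_k<\tau$. ∎

Summing (6) yields

$$
2\sum_{i=1}^kt_i\big(Q_i(z)+S_i(x)\big)+\|\bar z^{k+1}-z\|_\beta^2+\frac12\sum_{i=1}^k\Delta_i\le\|z^0-z\|_\beta^2+E_k. \tag{7}
$$

Under (P₀), put $R=\|z^0-z^*\|_\beta$, $\Lambda=1+R^2/D^2$, and

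$$L_0=L_h+L_g\big(\|y^*\|+D\sqrt{\beta\Lambda}\big),\qquad M_0=\sqrt\beta\max\{\|K\|,L_g\rho/2\},$$

$$
\Xi=\max\Big\{\frac1{\tau_0},\ \frac{64\Lambda^2D^2}{\tau_0\rho^2},\ 16\Lambda L_0+6M_0,\ \frac{8\|a+K^\top y^0\|}{D}\Big\}. \tag{8}
$$

**Lemma 5.** *Under (P₀), a stage with $\tau\le1/\Xi$ never ends.*

*Proof.* Suppose $E_i\le D^2$ for all $i<k$. We show that $E_k\le D^2$. All sums below run over $1\le i\le k$.

By (7), $\|\bar y^i-y^*\|\le D\sqrt{\beta\Lambda}$ for $i\le k$. Thus, for $\|d\|\le\rho$,

$$\mathcal R(d,y^i)\le\tfrac12(L_h+L_g\|y^i\|)\|d\|^2\le\tfrac{L_0}2\|d\|^2+M_0c_i\|d\|.$$

Let $\eta=1/(4\Lambda)$. Since $r^2=D^2\tau/\tau_0$, (8) gives $2r/\eta\le\rho$. Define the nonnegative convex function

$$\chi(u)=\max_{0\le\xi\le2r/\eta}\{\xi u-L_0\xi^2/2\}.$$

Put $e^i=p^i-a-K^\top y^i$ and $\nu_i=\max\{\|e^i\|-M_0c_i,0\}$. Lemma 1, with $d$ parallel to $e^i$, gives

$$\chi(\nu_i)\le S_i(x^*). \tag{9}$$

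The vectors $\bar e^i=q^i-a-K^\top\bar y^i$ satisfy $\bar e^{i+1}=(1-\theta_i)\bar e^i+\theta_ie^i$. Define $\bar\nu_i$ and $\bar c_i$ from $\nu_i$ and $c_i$ by the same recursion, with $\bar\nu_1=\|\bar e^1\|$ and $\bar c_1=0$. Then $\|\bar e^i\|\le\bar\nu_i+M_0\bar c_i$. Convexity and telescoping give

$$
\sum\theta_i\chi(\bar\nu_i)\le\chi(\bar\nu_1)+\sum\theta_i\chi(\nu_i),\qquad \sum\theta_i\bar c_i^2\le\sum\theta_ic_i^2. \tag{10}
$$

Since $p^i-q^i=e^i-\bar e^i+K^\top(y^i-\bar y^i)$, we have

$$\zeta_i\le2t_ib_i\big(\nu_i+\bar\nu_i+2M_0c_i+M_0\bar c_i\big).$$

Truncation ensures $b_i\le2r$. Taking $\xi=b_i/\eta$ therefore gives $b_iu\le\eta\chi(u)+L_0b_i^2/(2\eta)$. Consequently,

$$\zeta_i\le2\eta t_i\big(\chi(\nu_i)+\chi(\bar\nu_i)\big)+\frac{2L_0}{\eta}t_ib_i^2+M_0t_i(3b_i^2+2c_i^2+\bar c_i^2).$$

Sum this inequality, using (9), (10), $\chi(\bar\nu_1)\le2r\bar\nu_1/\eta$ and $\theta_i(b_i^2+c_i^2)\le\Delta_i$:

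$$\sum\zeta_i\le4r\tau\|a+K^\top y^0\|+4\eta\sum t_iS_i(x^*)+\tau(8\Lambda L_0+3M_0)\sum\Delta_i.$$

By (8) and $r\le D$, the first term is at most $D^2/2$ and the last coefficient is at most $1/2$. By (7) at $z^*$, $2\sum t_iS_i(x^*)\le R^2+E_k$. Hence

$$E_k\le\frac{D^2}2+\frac{R^2+E_k}{2\Lambda}=D^2+\frac{E_k-D^2}{2\Lambda}.$$

Since $\Lambda\ge1$, this forces $E_k\le D^2$. ∎

### 3.3. Global convergence and convergence rate

**Theorem 1 (Global pointwise convergence).** *Under (P₀), Algorithm 1 restarts and halves its steps only finitely often. The iterates $(x^k,y^k)$ of its last stage converge to a saddle point of (1).*

*Proof.* By Lemma 5 there is a last stage, in which $E_k\le D^2$ for all $k$. By (7), $\{\bar z^k\}$ is bounded and $\sum\Delta_k\le2\Lambda D^2$. The definition of $E_k$ then gives $\sum\zeta_k<\infty$.

By Lemma 4, $t_k=s_k=\tau$ for all large $k$. Thus $(x^k,y^k)-\bar z^k\to0$ and $\bar z^{k+1}-\bar z^k\to0$. Now (6) shows that $\limsup_kQ_k(z)\le0$ for every $z\in\mathcal D$.

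Let $\hat z$ be a cluster point. Lower semicontinuity of $f$ and $H^*$, with continuity of $\Psi$, gives $\hat z\in\mathcal D$ and $\mathcal L(\hat x,y)\le\mathcal L(x,\hat y)$ for all $z\in\mathcal D$. So $\hat z\in\Omega$, and (6) gives

$$\|\bar z^{k+1}-\hat z\|_\beta^2\le\|\bar z^k-\hat z\|_\beta^2+\zeta_k.$$

These distances converge because $\sum\zeta_k<\infty$, and a subsequence of them tends to zero. ∎

**Theorem 2 (Ergodic sublinear convergence rate).** *Under (P₀), for every comparison set $\mathcal S$ and every $N\ge200\Lambda\tau_0\Xi$,*

$$G_{\mathcal S}(X_N,Y_N)\le\frac{6\,\Xi}{N}\Big(D^2+\sup_{z\in\mathcal S}\|z^0-z\|_\beta^2\Big).$$

*Proof.* Let $T$ be the largest accepted weight $T_k$ among the first $N$ iterations, with $T=0$ if none is accepted. Stage $j\ge0$ has $\tau=4^{-j}\tau_0$ and $r^2=4^{-j}D^2$. Among the first $N$ iterations, it contains:

- at most $4^jT/\tau_0$ accepted iterations with $t_k=\tau$;
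- at most $16\Lambda4^j$ accepted iterations with $t_k<\tau$, by (7) and Lemma 4;
- at most one rejected iteration.

By Lemma 5, every stage satisfies $4^j\le4\tau_0\Xi$. Summing over the stages gives

$$N\le\tfrac{16}3\,\Xi\,(T+17\Lambda\tau_0).$$

Hence $T\ge3N/(32\Xi)$ for the stated $N$. Finally, (7) and Jensen's inequality give

$$2T\big(\mathcal L(X_N,y)-\mathcal L(x,Y_N)\big)\le\|z^0-z\|_\beta^2+D^2.\qquad∎$$

**Remark 2.** Theorem 2 is also stronger for smooth problems. For the coupling $g(x)=e^{Bx}-b$ tested in [1], with $B\ne0$, one may take

$$\rho=1/\|B\|,\qquad K=\operatorname{diag}(e^{Bx^*})B,\qquad L_g=2\|B\|^2\|e^{Bx^*}\|_\infty.$$

Then $\Xi$ is polynomial in the initial distance $R$. The Lipschitz constant of $J_g$ on $\overline B(x^*,R)$ is exponential in $R$.

## 4. Convergence rate without differentiability at the solution

Fix $\varepsilon,R_x,R_y>0$ and $z^0\in\mathcal D$. In this section and the next, put

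$$\mathcal X=\operatorname{dom}f\cap\overline B(x^0,R_x),\qquad\mathcal Y=\operatorname{dom}H^*\cap\overline B(y^0,R_y),\qquad\mathcal S=\mathcal X\times\mathcal Y,$$

and assume that $z^*\in\mathcal S$.

### 4.1. Algorithm framework

We replace the primal center by a probability measure, which can contract across an unknown kink.

Let $\mathcal P$ consist of the probability measures on $\mathbb R^n$ whose mean lies in $\operatorname{dom}f$ and whose density is $e^{-U}$, where $U$ is a positive definite quadratic form plus a convex Lipschitz function. These measures are log-concave and have finite exponential moments. The relative entropy $\mathrm{KL}$ between any two of them is finite. We identify measures with their densities and use the Hellinger distance

$$\mathsf d(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_{L^2},\qquad\text{which satisfies}\quad\mathrm{KL}\ge\mathsf d^2.$$

For $\bar\pi\in\mathcal P$ and a convex Lipschitz function $\varphi$, put

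$$
F_\varphi(\pi)=\frac{f(\operatorname{mean}\pi)+\mathbb E_\pi\varphi}{\varepsilon},\qquad
\pi(s)=\operatorname*{argmin}_{\pi\in\mathcal P}\{sF_\varphi(\pi)+\mathrm{KL}(\pi,\bar\pi)\}.
$$

Set $\alpha=1/250$. The *truncated entropic step* $\mathcal T(\bar\pi,\varphi,t)$ returns $(\pi(t),t)$ if $\mathsf d(\pi(t),\bar\pi)\le\alpha$. Otherwise it returns $(\pi(s),s)$ for some $s\in(0,t)$ with $\alpha/2\le\mathsf d(\pi(s),\bar\pi)\le\alpha$. Lemma 6 shows that this is well defined.

An oracle call at $(x^k,y^k)$ yields the affine *cut*

$$\ell_k(x)=\Psi(x^k,y^k)+\langle p^k,x-x^k\rangle-H^*(y^k).$$

It satisfies $f(x)+\ell_k(x)=\mathcal L(x,y^k)-S_k(x)$.

**Algorithm 2. Entropic PDAct (ePDAct)**

**Initialization.** Choose any $\tau,\sigma>0$. Compute the cut $\ell_0$ at $z^0$ and the initial gap

$$\Gamma=\max_{y\in\mathcal Y}\mathcal L(x^0,y)-\min_{x\in\mathcal X}(f+\ell_0)(x)\in[0,\infty).$$

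Set $\bar\pi_1=\mathcal N(x^0,\tau\varepsilon I)$, $\bar y^1=y^0$, $\bar\ell_1=\ell_0$ and $w_1=\varepsilon/(\varepsilon+\Gamma)$.

**Main iteration.** For $k=1,\dots,N$:

- *Step 1.* Compute $(\pi_k,s_k)=\mathcal T(\bar\pi_k,\bar\ell_k,w_k)$, then
$$x^k=\operatorname{mean}\pi_k,\qquad y^k=\operatorname*{argmax}_{y\in\mathcal Y}\Big\{\mathcal L(x^k,y)-\frac{\|y-\bar y^k\|^2}{2\sigma w_k}\Big\},$$
and the cut $\ell_k$. Put $u_k=\ell_k-\bar\ell_k$.

- *Step 2.* Compute $(\bar\pi_{k+1},t_k)=\mathcal T\big(\bar\pi_k,\ \ell_k+\tfrac1{12}|u_k|,\ s_k\big)$. With $\theta_k=t_k/w_k$, set
$$(\bar y^{k+1},\bar\ell_{k+1})=(1-\theta_k)(\bar y^k,\bar\ell_k)+\theta_k(y^k,\ell_k),\qquad w_{k+1}=\min\{1,w_k+t_k/2\}.$$

**Output.** Put $T_N=\sum_{k=1}^Nt_k$, and

$$X_N=\frac1{T_N}\sum_{k=1}^Nt_kx^k,\qquad v_N=\min_{x\in\mathcal X}\max_{0\le k\le N}(f+\ell_k)(x).$$

By the minimax theorem, there are convex weights $\omega_0,\dots,\omega_N$ with $f+\sum_k\omega_k\ell_k\ge v_N$ on $\mathcal X$. Return $X_N$ and $Y_N=\sum_k\omega_ky^k$.

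Concavity in $y$ gives $\mathcal L(\cdot,Y_N)\ge v_N$ on $\mathcal X$. Therefore

$$
G_{\mathcal S}(X_N,Y_N)\le\widehat G_N:=\max_{y\in\mathcal Y}\mathcal L(X_N,y)-v_N. \tag{11}
$$

The certificate $\widehat G_N$ can be evaluated with one more oracle call.

**Remark 3.** Each iteration makes one oracle call. The integrals involve only stored cuts and never $h$ or $g$. As for the center-of-gravity method, we count oracle calls and do not bound the cost of integration.

### 4.2. Basic properties and related lemmas of ePDAct

**Lemma 6.** *For $s\ge0$, the minimizer $\pi(s)$ exists, is unique, and is an $(s,F_\varphi)$-step from $\bar\pi$ for $\mathsf D=\mathrm{KL}$. The map $s\mapsto\pi(s)$ is continuous in $\mathsf d$, and $\pi(0)=\bar\pi$.*

*Proof.* The case $s=0$ is immediate. For $s>0$, let

$$Z(\xi)=\frac\varepsilon s\log\mathbb E_{\bar\pi}\exp\Big(-\frac s\varepsilon(\varphi+\langle\xi,\cdot\rangle)\Big).$$

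This function is smooth and convex. It grows superlinearly because $\bar\pi$ has a positive continuous density on all of $\mathbb R^n$. Hence $f^*+Z$ has a minimizer $\xi$.

Let $\pi'$ have density proportional to $\bar\pi\exp(-\frac s\varepsilon(\varphi+\langle\xi,\cdot\rangle))$. Optimality gives $\operatorname{mean}\pi'=-\nabla Z(\xi)\in\partial f^*(\xi)$. Thus $\xi\in\partial f(\operatorname{mean}\pi')$ and $\pi'\in\mathcal P$. For any $\pi\in\mathcal P$,

$$
\begin{aligned}
\mathrm{KL}(\pi,\bar\pi)-\mathrm{KL}(\pi,\pi')-\mathrm{KL}(\pi',\bar\pi)
&=\frac s\varepsilon(\mathbb E_{\pi'}-\mathbb E_\pi)(\varphi+\langle\xi,\cdot\rangle)\\
&\ge s\big(F_\varphi(\pi')-F_\varphi(\pi)\big).
\end{aligned}
$$

This is (5), and it identifies $\pi'$ as the unique minimizer.

For $0\le s'<s$, test each of the two inequalities (5) at the other minimizer and add:

$$2\,\mathsf d(\pi(s),\pi(s'))^2\le(s-s')\big(F_\varphi(\pi(s'))-F_\varphi(\pi(s))\big).$$

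So $F_\varphi(\pi(s))$ is nonincreasing, hence bounded on compact intervals. The same inequality then gives continuity. ∎

The next lemma shows that the penalty $\frac1{12}|u_k|$ pays for the whole prediction error. We use two known facts [23, Section 5]. Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$.

**Lemma 7.** *If $\pi,\pi'\in\mathcal P$ and $\mathsf d(\pi,\pi')\le2\alpha$, then every affine function $u$ satisfies*

$$|\mathbb E_\pi u-\mathbb E_{\pi'}u|\le\tfrac1{12}\mathbb E_{\pi'}|u|.$$

*Proof.* We may assume that $u$ is nonconstant. Under either measure, if $u$ has variance $v^2$, the density bound gives

$$\mathbb E|u|\ge\int_0^{v/2}(1-2s/v)\,ds=v/4.$$

Hence $\mathbb Eu^2=(\mathbb Eu)^2+v^2\le17(\mathbb E|u|)^2$, and $\|u\|_{L^2}\le5\,\mathbb E|u|$.

For $\phi\in\{u,|u|\}$, the Cauchy–Schwarz inequality gives

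$$|\mathbb E_\pi\phi-\mathbb E_{\pi'}\phi|\le\mathsf d(\pi,\pi')\big(\|u\|_{L^2(\pi)}+\|u\|_{L^2(\pi')}\big)\le\tfrac1{25}\big(\mathbb E_\pi|u|+\mathbb E_{\pi'}|u|\big).$$

Taking $\phi=|u|$ yields $\mathbb E_\pi|u|\le\frac{13}{12}\mathbb E_{\pi'}|u|$. Taking $\phi=u$ then proves the claim. ∎

In the rest of this section, $\Delta_k$ denotes the quantity $\Delta$ of Lemma 2 for the two entropic steps of iteration $k$.

**Lemma 8.** *For $\pi\in\mathcal P$ with mean $x$, and for $y\in\mathcal Y$,*

$$
\begin{aligned}
t_k\big(\mathcal L(x^k,y)-f(x)-\ell_k(x)\big)+\varepsilon\Delta_k
\le{}&\varepsilon\big(\mathrm{KL}(\pi,\bar\pi_k)-\mathrm{KL}(\pi,\bar\pi_{k+1})\big)+\frac{t_k}{12}\mathbb E_\pi|u_k|\\
&+\frac{\|\bar y^k-y\|^2-\|\bar y^{k+1}-y\|^2-t_k\|y^k-\bar y^k\|^2}{2\sigma}.
\end{aligned} \tag{12}
$$

*If $t_k<w_k$, then $\Delta_k\ge\alpha^2/8$.*

*Proof.* Apply Lemma 2 with $F_0=F_{\bar\ell_k}$ and $F_1=F_{\ell_k+|u_k|/12}$. Since $\mathsf d(\pi_k,\bar\pi_{k+1})\le2\alpha$, Lemma 7 gives

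$$
\begin{aligned}
\varepsilon\big(F_0(\pi_k)-F_0(\bar\pi_{k+1})+F_1(\bar\pi_{k+1})\big)
&=f(x^k)+\bar\ell_k(x^k)+\mathbb E_{\bar\pi_{k+1}}\big(u_k+\tfrac1{12}|u_k|\big)\\
&\ge f(x^k)+\ell_k(x^k)=\mathcal L(x^k,y^k).
\end{aligned}
$$

Add Lemma 3, with $s=\sigma w_k$ and divided by $2\sigma$, and use $\theta_k\ge t_k$. This proves (12). A shortened step has Hellinger length at least $\alpha/2$, so the last claim follows from Lemma 2. ∎

### 4.3. Convergence rate

**Theorem 3 (Complexity for arbitrary stepsizes).** *Suppose there are $a$, $K$ and a matrix $A\succeq0$ such that*

$$
\mathcal R(d,y)\le\varepsilon\qquad\text{whenever }\langle Ad,d\rangle\le\varepsilon\text{ and }y\in\mathcal Y. \tag{13}
$$

*For any $\tau,\sigma>0$, put*

$$\Theta=1+\frac{R_x^2}{\tau\varepsilon}+\frac{R_y^2}{\sigma\varepsilon}+\operatorname{ld}\big(\tau A+\tau\sigma K^\top K\big).$$

*If $N\ge10^6\,\Theta+3\log(1+\Gamma/\varepsilon)$, then Algorithm 2 satisfies $G_{\mathcal S}(X_N,Y_N)\le\widehat G_N\le\varepsilon$.*

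*Proof.* Sums run over $1\le k\le N$, and $T=T_N$.

*Step 1: slacks of the cuts.* Call $(x,v)$ *admissible* if $x\in\mathcal X$ and

$$\max_{0\le k\le N}(f+\ell_k)(x)\le v\le\mathcal L^*.$$

The pair $(x^*,\mathcal L^*)$ is admissible. Hence so is $(\hat x,v_N)$, where $\hat x$ attains the minimum defining $v_N$.

For an admissible pair, define the nonnegative numbers

$$\delta_k=v-f(x)-\ell_k(x),\qquad\bar\delta_k=v-f(x)-\bar\ell_k(x),\qquad U=\sum t_k\delta_k.$$

A star marks these quantities for $(x^*,\mathcal L^*)$.

We have $\bar\delta_{k+1}=(1-\theta_k)\bar\delta_k+\theta_k\delta_k$ and $w_{k+1}\le w_k(1+\theta_k/2)$. Therefore

$$w_{k+1}\bar\delta_{k+1}\le w_k\bar\delta_k-\tfrac12t_k\bar\delta_k+\tfrac32t_k\delta_k.$$

Since $v\le\mathcal L^*\le\mathcal L(x^0,y^*)$, we have $\bar\delta_1\le\Gamma$, and so $w_1\bar\delta_1\le\varepsilon$. Summation gives

$$\sum t_k(\delta_k+\bar\delta_k)\le2\varepsilon+4U. \tag{14}$$

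*Step 2: a Gaussian comparison measure.* Obtain $W$ from $\tau A+\tau\sigma K^\top K$ by raising all eigenvalues below $1$ to $1$. Put $C=\tau\varepsilon W^{-1}$ and $\pi=\mathcal N(x,C)\in\mathcal P$. Since $W\succeq I$,

$$
2\,\mathrm{KL}(\pi,\bar\pi_1)=\frac{\|x-x^0\|^2}{\tau\varepsilon}+\operatorname{tr}W^{-1}-n+\log\det W
\le\frac{R_x^2}{\tau\varepsilon}+\operatorname{ld}(\tau A+\tau\sigma K^\top K). \tag{15}
$$

Write

$$\|e\|_C:=\sqrt{\langle Ce,e\rangle}=\max\{\langle e,d\rangle:\langle Wd,d\rangle\le\tau\varepsilon\}.$$

Every $d$ in this ellipsoid satisfies $\langle Ad,d\rangle+\sigma\|Kd\|^2\le\varepsilon$. Also $S_k(x^*)\le\delta_k^*$, because $\mathcal L(x^*,y^k)\le\mathcal L^*$. Lemma 1 and (13) therefore give

$$\|\nabla\ell_k-a-K^\top y^k\|_C\le\delta_k^*+\varepsilon\qquad(0\le k\le N).$$

The triple $(\bar\ell_k,\bar y^k,\bar\delta_k^*)$ is a convex combination of the triples $(\ell_i,y^i,\delta_i^*)$ with $i<k$. Hence

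$$\|\nabla\bar\ell_k-a-K^\top\bar y^k\|_C\le\bar\delta_k^*+\varepsilon.$$

Moreover,

$$\|K^\top(y^k-\bar y^k)\|_C\le\sqrt{\varepsilon/\sigma}\,\|y^k-\bar y^k\|\le\frac\varepsilon2+\frac{\|y^k-\bar y^k\|^2}{2\sigma}.$$

Now $\mathbb E_\pi|u_k|\le|u_k(x)|+\|\nabla u_k\|_C$ and $u_k(x)=\bar\delta_k-\delta_k$. Combining these estimates yields

$$
\mathbb E_\pi|u_k|\le\delta_k+\bar\delta_k+\delta_k^*+\bar\delta_k^*+3\varepsilon+\frac{\|y^k-\bar y^k\|^2}{2\sigma}. \tag{16}
$$

*Step 3: summation.* Insert (16) into (12). The terms $\|y^k-\bar y^k\|^2$ have a negative total coefficient and can be dropped. Sum over $k$, and use (14) for both $(x,v)$ and $(x^*,\mathcal L^*)$, together with (15) and Jensen's inequality. For every $y\in\mathcal Y$, we obtain

$$
T\big(\mathcal L(X_N,y)-v\big)+\tfrac23U+\varepsilon\sum\Delta_k\le\varepsilon\Big(\frac\Theta2+\frac T4\Big)+\tfrac13U^*. \tag{17}
$$

First take $(x,v,y)=(x^*,\mathcal L^*,y^*)$. The first term is nonnegative, so

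$$\tfrac13U^*+\varepsilon\sum\Delta_k\le\varepsilon\Big(\frac\Theta2+\frac T4\Big). \tag{18}$$

Next take $(x,v)=(\hat x,v_N)$ in (17), and bound $U^*$ by (18). This gives

$$\widehat G_N\le\varepsilon\Big(\frac12+\frac\Theta T\Big).$$

It remains to show that $T\ge2\Theta$.

*Step 4: counting iterations.* Suppose $T<2\Theta$. Then (18) gives $\sum\Delta_k\le\Theta$. There are three kinds of iterations.

- By Lemma 8, at most $8\Theta/\alpha^2=5\cdot10^5\,\Theta$ have $t_k<w_k$.
- Fewer than $2\Theta$ have $t_k=w_k=1$.
- Each iteration with $t_k=w_k<1$ multiplies the nondecreasing weight $w_k$ by $3/2$ or brings it to $1$. There are at most $1+\log_{3/2}(1+\Gamma/\varepsilon)$ of these.

The total is smaller than $N$, a contradiction. ∎

**Remark 4.** The algorithm does not use $a$, $K$ or $A$. The last term of $\Theta$ vanishes when $\tau A+\tau\sigma K^\top K\preceq I$. This is a stepsize condition of the kind in [3], evaluated at the solution. Violating it costs only one logarithm for each eigenvalue above $1$.

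**Theorem 4 (Complexity with an unknown kink).** *Suppose (P) holds on $\mathcal Y$. A deterministic method that is given $\varepsilon,R_x,R_y$, but none of the data in (P), finds $(X,Y)$ with $G_{\mathcal S}(X,Y)\le\varepsilon$ in*

$$\mathcal O\big(N_\varepsilon+\log(1+\Gamma/\varepsilon)\big)$$

*oracle calls. Here $N_\varepsilon$ is given by (3), and the implied constant is absolute.*

*Proof.* Let

$$A=(L+\varepsilon/\rho^2)I+(4\mu^2/\varepsilon)P_V.$$

If $\langle Ad,d\rangle\le\varepsilon$, then $\|d\|\le\rho$, $L\|d\|^2/2\le\varepsilon/2$ and $\mu\|P_Vd\|\le\varepsilon/2$. So (13) holds.

For a number $B\ge1$, choose $\tau=R_x^2/(16B\varepsilon)$ and $\sigma=R_y^2/(B\varepsilon)$. Put $\gamma=\mu^2R_x^2/\varepsilon^2$. If $B\ge N_\varepsilon$, then

$$\tau A+\tau\sigma K^\top K\preceq\tfrac18I+\frac{\gamma}{4B}P_V.$$

The function $\operatorname{ld}$ is monotone in the semidefinite order, and there are three cases.

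- If $\kappa=0$, the right side is at most $I$.
- If $\kappa\ge1$ and $\gamma\le\kappa$, then $B\ge\gamma/2$, and the right side is again at most $I$.
- If $\gamma>\kappa\ge1$, then $B\ge\kappa/2$, and $\operatorname{ld}$ of the right side is at most $\kappa\log(1+\gamma/\kappa)\le B$.

In all cases, $\Theta\le19B$.

Let $B_0=1+\log(1+\Gamma/\varepsilon)$. For $B=B_0,2B_0,4B_0,\dots$, run Algorithm 2 for $\lceil2\cdot10^7B\rceil$ iterations, always with the same initial cut. Stop when $\widehat G_N\le\varepsilon$. By (11), the output is then valid. By Theorem 3, the method stops no later than the first $B\ge N_\varepsilon$. The costs form a geometric sum, which gives the bound. ∎

## 5. Lower complexity bounds

The constructions below adapt classical resisting oracles: a chain for linear equations [24, 25] and nested cubes [10]. The order $LR_x^2/\varepsilon$ under a quadratic upper bound is due to [16]. We give the details because the instances must satisfy (P).

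**Theorem 5 (Lower bound).** *Fix $L,M,\mu\ge0$, $\rho,R_x,R_y,\varepsilon>0$ and an integer $\kappa\ge0$. Suppose a deterministic method returns $(X,Y)$ with $G_{\mathcal S}(X,Y)\le\varepsilon$ within $N$ oracle calls on every instance, of any dimension, that satisfies (P) on $\mathcal Y$ at some $z^*\in\Omega\cap\mathcal S$. Then $N+1\ge cN_\varepsilon$ for an absolute constant $c>0$.*

*Proof.* Regard $X$ as query number $N'=N+1$. It suffices to bound $N'$ below by a constant multiple of each term of (3). All instances have $f=0$, $H^*=0$ and $z^0=0$.

*The coupling term.* Let $h=0$ and $n=m=2N'$. For orthonormal families $(u_i)$ and $(v_i)$, with $u_0=0$, define

$$K=\frac M2\sum_{i=1}^{N'}v_i(u_i-u_{i-1})^\top,\qquad g(x)=Kx-\frac{MR_x}{2\sqrt{N'}}v_1.$$

Then $\|K\|\le M$ and $\mathcal R=0$. The point $x^*=R_x\sum_iu_i/\sqrt{N'}$ satisfies $g(x^*)=0$, so $(x^*,0)\in\Omega\cap\mathcal S$.

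When the $t$-th primal query $x_t$ arrives, choose $u_t\perp x_1,\dots,x_t$ and $v_t\perp y_1,\dots,y_{t-1}$. The answers $g(x_t)$ and $K^\top y_t$ then involve only vectors with index at most $t$, so they agree with all later choices. Since $X\perp u_{N'}$,

$$\Big\langle g(X),\sum_iv_i\Big\rangle=-\frac{MR_x}{2\sqrt{N'}}.$$

Hence $\varepsilon\ge G_{\mathcal S}(X,Y)\ge R_y\|g(X)\|\ge MR_xR_y/(2N')$.

*Nested cubes.* Now let $g=0$. Fix integers $n,J\ge1$ and a slope $\lambda>0$. For sign vectors $\xi^j\in\{\pm1\}^n$, put

$$w_j=3^{-j}R_x/\sqrt n,\qquad c^0=0,\qquad c^j=c^{j-1}+w_j\xi^j,$$

$$h(x)=\max\Big\{0,\ \max_{1\le j\le J}3^{1-j}\lambda\big(\|x-c^j\|_\infty-w_j/2\big)\Big\}.$$

This function is convex and $\lambda$-Lipschitz. Since $\|c^l-c^j\|_\infty\le w_j/2$ for $l>j$, it vanishes at $x^*=c^J$. Also $\|x^*\|\le R_x/2$. Thus $G_{\mathcal S}(X,Y)=h(X)$.

The $j$-th block of $n$ queries fixes $\xi^j$, one coordinate at a time. Given a query $x$, select an undecided coordinate $i$ that maximizes $|x_i-c_i^{j-1}|$. Choose its sign so that

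$$|x_i-c_i^j|=|x_i-c_i^{j-1}|+w_j.$$

Then $\omega=\|x-c^j\|_\infty\ge w_j$ is attained at a decided coordinate, whatever the remaining signs are. Every term of $h$ with index $l>j$ is at most

$$3^{-j}\lambda(\omega+w_j/2)\le3^{1-j}\lambda(\omega-w_j/2).$$

So the decided signs determine $h(x)$ and an active affine piece, whose gradient the oracle returns. Moreover,

$$h(x)\ge3^{1-j}\lambda w_j/2>9^{-J}\lambda R_x/\sqrt n.$$

Consequently, if these instances satisfy (P), then

$$9^J\varepsilon\sqrt n\le\lambda R_x\quad\Longrightarrow\quad N'>nJ. \tag{19}$$

We apply (19) three times, with $a=0$ and $K=0$. If a floor below equals zero, the claimed bound follows from $N'\ge1$.

*The curvature term.* Take $J=1$, $\lambda=Lw_1$ and $n=\lfloor LR_x^2/(27\varepsilon)\rfloor$. Then

$$h(x^*+d)\le Lw_1\max\{\|d\|-w_1/2,0\}\le\tfrac L2\|d\|^2.$$

By (19), $N'\ge LR_x^2/(27\varepsilon)$.

*The radius term.* Take $J=1$, $n=\lfloor R_x^2/(36\rho^2)\rfloor$ and $\lambda$ large. Then $h=0$ on $\overline B(x^*,\rho)$, so $N'\ge R_x^2/(36\rho^2)$.

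*The kink term.* Let $\kappa\ge1$ and $\gamma=\mu^2R_x^2/\varepsilon^2$. Take $\lambda=\mu$ and $V=\mathbb R^n$ with $n\le\kappa$. By (19), $N'>nJ$ whenever $81^Jn\le\gamma$.

If $\gamma\ge81\kappa$, choose $n=\kappa$ and $J=\lfloor\log_{81}(\gamma/\kappa)\rfloor$. Otherwise choose $J=1$ and $n=\lfloor\gamma/81\rfloor$, and use $\gamma\ge\kappa\log(1+\gamma/\kappa)$. In both cases, $N'$ is at least an absolute constant times $\kappa\log(1+\gamma/\kappa)$. ∎

## 6. Conclusion and discussion

The $\mathcal O(1/N)$ rate for (1) is governed by the data at one solution. Under a quadratic expansion there, a proximal algorithm attains the rate and converges pointwise. With a kink at the solution, the deterministic oracle complexity is of order $N_\varepsilon$, up to the additive term $\log(1+\Gamma/\varepsilon)$.

For globally smooth data, accelerated methods [8, 9] depend more favorably on curvature, although they use global constants. Theorem 5 shows that this acceleration is impossible under (P) alone.

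Theorems 3 and 4 concern oracle complexity. Their absolute constants are large, and we prove neither a running-time bound nor pointwise convergence for Algorithm 2. An inexpensive implementation, removal of the initial-gap logarithm, and analogues of the strongly convex rates in [1] remain open.
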